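# Local Static Feedback Is Near-Optimal in Steady State for Traffic Networks with Random Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-run average-cost control of traffic networks under information constraints is considered. The model is the cell transmission model with controllable outflows, fixed split ratios and arbitrary topology. The demand is bounded and i.i.d. in time with a known distribution. The cost is linear and nonnegative and charges on-ramp queues, as total travel time does. Let $L$ be the largest mean trip length, in cells. We construct a continuous, time-invariant, static feedback law in which each cell measures only the cells within $O(L/\varepsilon)$ hops, up to a factor polylogarithmic in the network size, the model data and the accuracy. From any initial state with a small margin below jam density, its average cost is at most that of the best centralized controller facing $1+\varepsilon$ times the demand, plus a prescribed tolerance. The same holds over finite horizons with time-varying data. A lower bound for weighted delay shows that the order $L/\varepsilon$ cannot be improved. No strong convexity, constraint qualification or weak coupling is assumed. The results concern information, not computational effort.

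## I. Introduction

Large road networks are operated by many ramp meters and speed-limit signs, and it is rarely practical to give each of them the state of the whole network. A standard model for control design is the *Cell Transmission Model* (CTM) [2]. The roads are divided into $n$ cells, and conservation of mass gives

$$x_i^{k+1}=x_i^k+\lambda_i^k+\sum\nolimits_j R_{ji}u_j^k-u_i^k. \tag{1}$$

Here $x_i^k$ is the mass in cell $i$ at time $k$, $u_i^k$ is its outflow, $\lambda_i^k$ is the external demand, and $R_{ji}$ is a split ratio. When the outflows can be regulated, centralized optimal control is a convex problem [3], [4]. Information constraints, in contrast, can make even simple decision problems intractable [5].

Jafari and Savla [1] proposed to let each cell solve a local copy of the centralized problem. They showed that a one-hop law is optimal for a class of linear costs when there is no merge junction, and they treated other networks by simulation. They concluded by asking for an analytical way to decide when a $p$-hop law performs satisfactorily, and for a principled design method.

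Existing results do not answer this question. For a single freeway, [6] gives sufficient conditions under which distributed ramp metering is optimal. Max-pressure control [7], [8] is local, but its classical guarantee concerns stability, not cost, and assumes unlimited storage. Exponentially small loss in $p$ is known for unconstrained linear systems with quadratic or strongly convex costs [9]–[11], and the constrained case is left open in [9, Remark 3.11]. For signal control, [12] bounds the error in the first control input, under curvature and active-set assumptions, in terms of sensitivities that are then estimated from data. In the CTM the cost is linear, the hard constraints are active in congestion, and the optimal action can depend strongly on arbitrarily distant cells.

This paper determines, up to logarithmic factors, the worst-case radius that is needed. Let $\bar J$ denote long-run average cost, let $\bar J^*$ be its centralized optimum, and let $L$ be the largest mean trip length. Suppose that the demand is bounded and i.i.d. with a known distribution, and that the cost is linear, nonnegative, and charges on-ramp queues. We construct a static $p$-hop law which, started with a small margin below jam density, achieves

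$$\bar J\le \bar J^*\big((1+\varepsilon)\lambda\big)+\zeta,\qquad p=O\big((L/\varepsilon)\Lambda^3\big). \tag{2}$$

The factor $\Lambda$ is logarithmic in $n$, $1/\varepsilon$, $1/\zeta$ and the model data (Theorem 1). Thus the lack of global information costs no more than a fraction $\varepsilon$ of additional traffic. Theorem 2 is the counterpart for the finite-horizon problem of [1]. Theorem 3 shows that a radius of order $L/\varepsilon$ is necessary for a weighted delay cost. Example 1 shows that simply enlarging the local problem can lead to deadlock at arbitrarily large radii.

Several ingredients come from elsewhere. Comparison with an optimum that carries more traffic follows Roughgarden and Tardos [13]. Steep penalties and local approximation are familiar for static packing programs [14], [15]. Curvature or regularization is a known source of spatial decay [16], [17], and our weighted estimate is of Combes–Thomas type [18]. We also use constraint tightening as in distributed predictive control [19], Hajek's drift method [20], and the parity obstruction to coloring a path locally [21]. The new element is a scale-free relaxation of mass conservation. Its decay length depends only logarithmically on marginal costs, and the real network inherits the performance of the relaxed one.

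Section II fixes notation, and Section III describes the design. Section IV states the model and the results. Section V concludes, and the proofs are in the Appendix.

## II. Preliminaries and Notations

We write $\mathbb N_n=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The vector of ones is $\mathbf 1$, vector inequalities are entrywise, and the constants in $O(\cdot)$ are absolute. Two standard facts are used.

- **(F1)** A convex function that is finite and lower semicontinuous on a polyhedron is continuous on it [22, Theorems 10.2 and 20.5].
- **(F2)** If a random variable $Z$ lies in an interval of length $w$, then $\mathbb Ee^{aZ}\le e^{a\mathbb EZ+a^2w^2/8}$ [23].

The split-ratio matrix $R$ is nonnegative, with zero diagonal and row sums at most one. The remaining flow leaves the network. Every cell is assumed to have a route to an exit, so $R$ has spectral radius less than one. Cycles and arbitrary junctions are allowed.

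**Definition 1.** A *link* is a pair $(j,i)$ with $R_{ji}>0$. The distance between cells is the graph distance along links, ignoring direction.

**Definition 2.** The mean number of cells visited on a trip from cell $i$ is $\tau_i$, where $\tau=(I-R)^{-1}\mathbf 1$. The *trip length* of the network is $L=\max_i\tau_i$.

Since $\mathbf 1\le\tau\le L\mathbf 1$ and $R\tau=\tau-\mathbf 1\le(1-1/L)\tau$, the row sums of $R^\nu$ are at most $L(1-1/L)^\nu$. Hence

$$(R^\top)^\nu\mathbf 1\le nL(1-1/L)^\nu\,\mathbf 1,\qquad \nu\ge0. \tag{3}$$

## III. Feedback Control Design

**Definition 3.** A *static $p$-hop law* has the form $u_i^k=\phi_i^k\big((x_j^k)_{j\in S_i}\big)$, where $S_i$ is the set of cells within distance $p$ of $i$. It is *time-invariant* if $\phi_i^k$ does not depend on $k$.

As in [1], each cell solves a problem on its own neighborhood, with no inflow from outside and no constraints beyond the boundary. It then applies its own first outflow.

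We change the way in which cells are coupled in that problem. On each link $(j,i)$, the receiving cell makes a *reservation* $z_{ji}$ for the outflow $u_j$, and it plans as if the reserved amount will arrive. The equality $z_{ji}=u_j$ is replaced by the penalty

$$H(u,z)=(u+\delta)^2\left(\frac{g\,(u+\delta)}{z}\right)^{q},\qquad (u,z)\in[0,1]\times[\delta,3], \tag{4}$$

where $\delta$ is small, $g$ is slightly larger than one, and $q$ is large. The penalty is at most $4$ if $z\ge g(u+\delta)$ and is very large if $z<u+\delta$. Plans therefore overestimate inflows slightly, which leaves room for disagreement between neighboring controllers. The following inequality will show that the disagreement is small.

**Lemma 1.** Let $m=q+2$. For two points $(u,z)$ and $(u',z')$, define

$$A=\big(H_u(u,z)-H_u(u',z')\big)(u-u'),\qquad A'=\big(H_z(u,z)-H_z(u',z')\big)(z-z'),$$

where subscripts denote partial derivatives. Then

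$$|A'|\le \tfrac m2\,(A+A'). \tag{5}$$

In particular, $H$ is convex.

*Proof:* See the Appendix.

## IV. Traffic Network

The *on-ramps* form a set $\mathcal E_{\rm on}$ of cells with no incoming link and unlimited storage. Every other cell is a *road cell*, with jam mass $B_i$. The flows in (1) must satisfy

$$0\le u_i^k\le d_i(x_i^k)\ \text{ for all cells},\qquad \sum\nolimits_jR_{ji}u_j^k\le s_i(x_i^k)\ \text{ for road cells}. \tag{6}$$

The following assumptions hold throughout, for a suitable unit of mass and some $\kappa\in(0,1]$.

**Assumption 1.** Each $d_i$ is continuous, concave and nondecreasing, with $\kappa\min\{x,1\}\le d_i(x)\le\min\{x,1\}$. Each $s_i$ is continuous, concave and nonincreasing on $[0,B_i]$, with $B_i\le1$, $s_i(0)\ge\kappa$ and $0\le s_i(x)\le B_i-x$.

The piecewise-affine functions of [1] satisfy this under the Courant–Friedrichs–Lewy condition imposed there.

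**Assumption 2.** The vectors $\lambda^0,\lambda^1,\dots$ are independent, with known distributions. Each takes finitely many values in $[0,1]^n$ and vanishes outside $\mathcal E_{\rm on}$.

Demands at different ramps may be correlated, and no bound below depends on the number of values. Known demand profiles and the zero-$\lambda$ problem of [1] are special cases.

**Assumption 3.** The cost at time $k$ is $\psi^k(x,u)=\sum_i\psi_i^k(x_i,u_i)$, where $\psi_i^k=\alpha_i^kx_i+\beta_i^ku_i$, $0\le\alpha_i^k\le1$ and $|\beta_i^k|\le1$. Moreover, $\psi_i^k\ge0$ whenever $0\le u_i\le d_i(x_i)$.

**Remark 1.** Total travel time satisfies Assumption 3, and so does congestion delay after scaling. By (1), the total travel distance is $\sum_{k<N}\mathbf 1^\top u^k=\tau^\top(x^0+\sum_{k<N}\lambda^k-x^N)$. Maximizing it amounts to minimizing the terminal cost $\tau^\top x^N/L$.

*Control Objective:* A centralized controller is *admissible* if it chooses $u^k$ from $x^0,\lambda^0,\dots,\lambda^{k-1}$ and respects (6). Its average and finite-horizon costs are

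$$\bar J=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\psi^k(x^k,u^k),\qquad J_N=\mathbb E\sum_{k=0}^N\psi^k(x^k,u^k), \tag{7}$$

with $\beta^N=0$ in $J_N$. Their infima over admissible controllers are $\bar J^*(\lambda)$, taken from the empty network, and $J_N^*(x^0,\lambda)$. For $\varepsilon\in(0,1]$, we seek a local law that competes with these values at $1+\varepsilon$ times the traffic. It will operate on the set

$$X=\{x\ge0:\ x_i\le(1-\varepsilon/8)B_i\text{ for every road cell }i\}.$$

### A. Centralized Feedback Control

The design has three free parameters: a discount rate $r\in(0,1/2]$, a mass $b\in(0,\varepsilon\kappa/8]$, and an integer $T\ge1$. They are chosen in the proofs of Theorems 1 and 2. Set $\gamma=1-r$ and

$$\begin{gathered}
c=\frac{\kappa b}{2nL^2},\quad \delta=\frac c{8n},\quad M=\Big\lceil L\log\frac{8nLT}{c}\Big\rceil,\quad g=\Big(1+\frac\varepsilon2\Big)^{1/M},\quad K=\frac{3n}{\delta r^2},\\
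q=\Big\lceil\frac{\log(K/\delta^2)}{\log g}\Big\rceil,\qquad m=q+2,\qquad p=1+\Big\lceil m\log\frac{12mK}{\delta^3}\Big\rceil.
\end{gathered} \tag{8}$$

Since $\log g\ge\varepsilon/(3M)$,

$$p=O\Big(\frac L\varepsilon\log^3\frac{nLT}{br}\Big). \tag{9}$$

Fix a set $S$ of cells, a time $k$ and a state $x\in X$. A *plan* consists of outflows $u_i^t$ for $i\in S$ and reservations $z_{ji}^t$ for the links with both ends in $S$, for all $t\ge k$. They are functions of $\lambda^k,\dots,\lambda^{t-1}$ and satisfy

$$x_i^k=x_i,\qquad x_i^{t+1}=x_i^t+\lambda_i^t+\sum\nolimits_{j\in S}R_{ji}z_{ji}^t-u_i^t, \tag{10a}$$

$$0\le u_i^t\le d_i(x_i^t),\qquad \delta\le z_{ji}^t\le3, \tag{10b}$$

$$\sum\nolimits_{j\in S}R_{ji}z_{ji}^t\le s_i(x_i^t),\qquad x_i^t\le(1-\varepsilon/8)B_i\qquad\text{(road cells)}. \tag{10c}$$

A *relaxed plan* is a triple $(x^t,u^t,z^t)_{t\ge k}$ with the same properties, except that both equalities in (10a) are replaced by $\ge$. The *stage cost* of either is

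$$\sum_{i\in S}\big[\psi_i^t(x_i^t,u_i^t)+\delta (u_i^t)^2\big]+\delta\sum_{(j,i)}H(u_j^t,z_{ji}^t). \tag{11}$$

Write $\langle w\rangle=\mathbb E\sum_{t\ge k}\gamma^{t-k}w^t$. Problem $\Pi^k(S,x)$ is to minimize $\langle\text{stage cost}\rangle$ over plans. Its value for $S=\mathbb N_n$ is denoted by $V^k(x)$.

**Lemma 2.** For every $S$, $k$ and $x\in X$:

1. Every relaxed plan can be replaced by a plan whose stage costs are no larger. In particular, $V^k$ is nondecreasing.
2. An optimal plan exists. Its outflows are unique and continuous in $x$.
3. Every optimal plan satisfies

$$\Big\langle\sum\nolimits_{(j,i)}H(u_j,z_{ji})\Big\rangle\le K,\qquad z_{ji}^k\ge u_j^k+\delta\ \text{ on every link}. \tag{12}$$

The next lemma shows that overestimating inflows costs essentially no more than adding a fraction $\varepsilon$ of traffic.

**Lemma 3.** Let $(x^*,u^*)$ be generated by an admissible controller with initial state $(1+\varepsilon)x'$ and demand $(1+\varepsilon)\lambda$, and suppose that $u^{*t}=0$ for $t\ge T$. Let $\bar e\ge0$ be supported on $\mathcal E_{\rm on}$. Then the whole network has a relaxed plan that starts at $x'+\bar e+b\mathbf 1$ and whose stage cost at time $t$ is at most

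$$\psi^t(x^{*t},u^{*t})+\sum\nolimits_i\alpha_i^t(\bar e_i-ct/2)_++3nb.$$

*Proof:* Both lemmas are proved in the Appendix.

### B. Decentralized Feedback Control

At time $k$, cell $i$ finds its own first outflow $\hat u_i$ in an optimal plan for $\Pi^k(S_i,x^k)$. It applies

$$\phi_i^k(x^k)=\min\{\hat u_i+\delta/2,\ d_i(x_i^k)\}. \tag{13}$$

This is a static $p$-hop law.

**Lemma 4.** The law (13) is continuous on $X$ and satisfies (6). It keeps the state in $X$ for every nonnegative on-ramp demand, whether or not the demand follows the assumed distribution. If $x^+$ is the next state under the assumed distribution, then

$$\psi^k\big(x,\phi^k(x)\big)+\gamma\,\mathbb EV^{k+1}(x^+)\le V^k(x)+n\delta. \tag{14}$$

**Theorem 1 (steady state).** Suppose that the demands are identically distributed, the cost is time-invariant, and $\alpha_i\ge\kappa$ for $i\in\mathcal E_{\rm on}$. Let $\varepsilon,\zeta\in(0,1]$, and assume that $J^*:=\bar J^*((1+\varepsilon)\lambda)$ is finite. For suitable $r,b,T$, the law (13) is a continuous time-invariant static $p$-hop law with

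$$p=O\Big(\frac L\varepsilon\,\Lambda^3\Big),\qquad\Lambda=\log\frac{2nL(1+J^*)}{\kappa\varepsilon\zeta}.$$

Under demand $\lambda$ and from every $x^0\in X$, the expected total mass stays bounded and

$$\bar J\le\bar J^*\big((1+\varepsilon)\lambda\big)+\zeta.$$

If the optimal cost is not too sensitive to the demand, this bounds the relative loss at equal demand.

**Corollary 1.** Let the demand and cost be as in Theorem 1. Suppose that $0<\bar J^*(\lambda)<\infty$ and that $\bar J^*((1+\varepsilon_0)\lambda)\le\Gamma\bar J^*(\lambda)$ for some $\varepsilon_0\in(0,1]$ and $\Gamma\ge1$. For $\eta\in(0,1]$, take $\varepsilon=\eta\varepsilon_0/(2\Gamma)$ and $\zeta=\min\{1,\eta\bar J^*(\lambda)/2\}$. Then $\bar J\le(1+\eta)\bar J^*(\lambda)$, with $p=O\big(\Gamma L\Lambda^3/(\varepsilon_0\eta)\big)$.

Over a finite horizon, the data may vary in time and the network may be overloaded.

**Theorem 2 (finite horizon).** Let $N\ge1$ and $\varepsilon,\zeta\in(0,1]$. For suitable parameters and rescaled planning costs, (13) is a continuous static $p$-hop law with

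$$p=O\Big(\frac L\varepsilon\log^3\frac{2nNL}{\kappa\varepsilon\zeta}\Big).$$

For every $x^0\ge0$ with $(1+\varepsilon)x_i^0\le B_i$ on road cells, it achieves

$$J_N\le J_N^*\big((1+\varepsilon)x^0,(1+\varepsilon)\lambda\big)+\zeta.$$

*Proof:* These four statements are proved in the Appendix.

**Remark 2.** Apart from the scalar design parameters, cell $i$ needs only the data of $S_i$. Indeed, conditioning a plan on the demands in $S_i$ preserves causality by Assumption 2. By Jensen's inequality it also preserves feasibility and does not increase the cost.

### C. Limits of Decentralized Control

The lower bound applies to a larger class of controllers. Call a controller *$p$-limited* if $u_i^k$ depends only on the current masses in $S_i$ and on the states and outflows of the entire network before time $k$.

**Theorem 3.** Let $0<\varepsilon\le1/500$, and let $L\ge3$ be an integer. There is an instance of Theorem 1 with trip length $L$, $n=O(L/\varepsilon)$, $\kappa=1/2$ and $J^*\le1$ in which every $p$-limited admissible controller with $p\le L/(300\varepsilon)$ has

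$$\bar J\ge\bar J^*\big((1+\varepsilon)\lambda\big)+\varepsilon/8.$$

The instance has only ordinary, merge and diverge junctions, a weighted delay cost, and demands that are correlated across ramps. For $L=2$ and general junctions, the same statement holds for total travel time.

*Proof:* See the Appendix.

With $\zeta=\varepsilon/10$, Theorems 1 and 3 differ on these instances by a factor $O(\log^3(L/\varepsilon))$.

**Remark 3.** For $L\ge3$, the proof also applies to any controller in which no on-ramp sees the current mass of another on-ramp. Extending the information structure of [1] only downstream therefore cannot give (2), however many hops are used.

**Example 1.** Arrange an even number of on-ramps on a long ring. Each feeds two cells equally, and the cells of neighboring ramps merge into an off-ramp. Use the cell parameters and cost from the proof of Theorem 3, with $\lambda=0$, no terminal cost, and one unit initially on each ramp.

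Suppose that each cell solves the *unmodified* finite-horizon problem on $S_i$, with zero inflow and free outflow at the boundary. If $p\equiv4,5,6$ or $7\pmod 8$, every ramp finds it optimal to wait for its two neighbors. No vehicle moves before the last step, and the cost per ramp is at least $(N-1)/2$. Serving alternate ramps costs $1/4$ per ramp. The verification is at the end of the Appendix.

## V. Conclusion

Under the stated assumptions, the sensing radius needed for near-optimal traffic control is governed by trip length and spare capacity. Network size enters only through logarithms, and the steady-state guarantee involves no horizon. The design keeps the local optimization proposed in [1] and changes the coupling between cells.

The bound improves on the trivial radius, the network diameter, only for large networks. The local problem is an infinite-horizon stochastic convex program, and we make no claim about solving it efficiently. It remains open whether the logarithms can be removed, and whether the full product $L/\varepsilon$ is necessary for unweighted total travel time.

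## Appendix

***Proof of Lemma 1:*** Let $(u_s,z_s)$, $s\in[0,1]$, run along the segment from $(u',z')$ to $(u,z)$. Put

$$a=\frac{u-u'}{u_s+\delta},\qquad a'=\frac{z-z'}{z_s},\qquad e=ma-(q+1)a'.$$

Then $A$ and $A'$ are the integrals over $s$ of $mH\cdot\big((q+1)a-qa'\big)a$ and $-qHea'$, respectively. The sum of the two integrands is

$$\frac Hm\Big[(q+1)(e^2+a'^2)+2ea'\Big]\ge\frac2m\,qH|ea'|.$$

Integration gives (5). In particular, $\nabla H$ is monotone, so $H$ is convex. ∎

***Proof of Lemma 2:*** 1) Given a relaxed plan, keep $z$. Define $\tilde x$ by (10a), with outflows $\tilde u_i^t=u_i^t\tilde x_i^t/x_i^t$, where $0/0=0$. If $\tilde x_i^t\le x_i^t$, then $0\le\tilde x_i^t-\tilde u_i^t\le x_i^t-u_i^t$. By induction, $\tilde x\le x$ and $\tilde u\le u$.

Concavity of $d_i$ and $d_i(0)=0$ give (10b), and monotonicity of $s_i$ gives (10c). Each $\psi_i^t\ge0$ is multiplied by $\tilde x_i^t/x_i^t\le1$, and the other terms in (11) are increasing in $u$. Finally, a plan from a larger state is a relaxed plan from a smaller one.

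2) We first construct a small flow that drains every road cell. Let $G=1+1/(2L)$ and

$$f=c\sum_{\nu\ge0}(GR^\top)^\nu\mathbf 1.$$

By (3), $f\le2cnL^2\mathbf 1=\kappa b\mathbf 1$. Also $GR^\top f=f-c\mathbf 1$, and $g\le G\le3/2$ because $M\ge L$. Hence

$$gR^\top(f+\delta\mathbf 1)\le f-\tfrac34c\,\mathbf 1. \tag{15}$$

The *flushing plan* uses $u^t=f$ and $z_{ji}^t=g(f_j+\delta)$. Its state is $\max\{x_i-c(t-k)/2,\ b\}$ on road cells and $x_i+b+t-k$ on on-ramps. It is a relaxed plan, by (15) and the bounds

$$d_i(b)\ge\kappa b\ge f_i,\qquad s_i\big((1-\varepsilon/8)B_i\big)\ge\varepsilon\kappa/8\ge f_i.$$

So plans exist, by part 1.

There are countably many demand histories of positive probability. The plans form a compact convex set in the product topology, and the objective is continuous on it because of discounting. The objective is convex, and strictly convex in $u$. This gives existence, and uniqueness of the outflows.

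The optimal value is convex in $x$, and lower semicontinuous by compactness. By (F1) it is continuous. Limits of optimal plans are therefore optimal, and uniqueness gives continuity of the outflows.

3) When $z_{ji}=g(u_j+\delta)$ on all links, the terms of (11) other than $\psi$ total at most $5n^2\delta\le nb$. This remains true for the plan obtained from the flushing plan by part 1. For two plans with the same initial state, the values of $\psi^t$ differ by at most $n(t-k+2)$, because outflows and road masses lie in $[0,1]$. Optimality therefore gives

$$\delta\Big\langle\sum H\Big\rangle\le n\sum_{j\ge0}\gamma^j(j+3)\le\frac{3n}{r^2}=\delta K.$$

The variables at time $k$ are deterministic. If $z_{ji}^k<u_j^k+\delta$, that link alone would have $H>\delta^2g^q\ge K$, a contradiction. ∎

***Proof of Lemma 3:*** The idea is to multiply mass by $g$ at each hop, and to hand it over to the flow $f$ after $M$ hops.

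Let $\rho^t$ be the diagonal matrix with entries $u_i^{*t}/x_i^{*t}\in[0,1]$. Split the mass $x^*/(1+\varepsilon)$ according to the number $\nu$ of hops made:

$$x^{(0),t+1}=(I-\rho^t)x^{(0),t}+\lambda^t,\qquad x^{(\nu),t+1}=(I-\rho^t)x^{(\nu),t}+R^\top\rho^tx^{(\nu-1),t}.$$

Here $x^{(0),0}=x'$, and $x^{(\nu),0}=0$ for $\nu\ge1$. Then $\sum_\nu x^{(\nu),t}=x^{*t}/(1+\varepsilon)$. Define

$$\xi^t=\sum_{\nu<M}g^\nu x^{(\nu),t},\qquad o^t=g^MR^\top\rho^tx^{(M-1),t},\qquad\theta=1-\varepsilon/4.$$

Since $g^M/(1+\varepsilon)\le\theta$, we have

$$g\xi^t\le\theta x^{*t},\qquad \xi^{t+1}=\xi^t+\lambda^t+gR^\top\rho^t\xi^t-\rho^t\xi^t-o^t.$$

The cumulative outflows $F^{(\nu)}=\sum_t\rho^tx^{(\nu),t}$ satisfy $F^{(0)}\le T\mathbf 1$ and $F^{(\nu)}\le R^\top F^{(\nu-1)}$. By (3) and (8),

$$o^t\le\tfrac32\,TnLe^{-M/L}\mathbf 1\le\tfrac14c\,\mathbf 1.$$

Set $e_i^t=b+(\bar e_i-ct/2)_+$ and

$$x^t=\xi^t+e^t,\qquad u^t=\rho^t\xi^t+f,\qquad z_{ji}^t=g(u_j^t+\delta).$$

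By (15), the right side of the recursion in (10a) is at most $\xi_i^{t+1}+e_i^t-c/2\le x_i^{t+1}$.

To check the other constraints, omit $t$ and note that $b/(1-\theta)\le\kappa/2$, which is at most $B_i/2$ on road cells. Concavity and $\xi_i/\theta\le x_i^*$ give

$$d_i(x_i)\ge\theta d_i(\xi_i/\theta)+(1-\theta)d_i\Big(\frac b{1-\theta}\Big)\ge\rho_{ii}\xi_i+\kappa b\ge u_i.$$

On a road cell, $x_i\le\theta x_i^*+b\le(1-\varepsilon/8)B_i$, and

$$s_i(x_i)\ge\theta s_i(x_i^*)+(1-\theta)s_i\Big(\frac b{1-\theta}\Big)\ge\theta(R^\top u^*)_i+\frac{\varepsilon\kappa}8\ge\sum\nolimits_jR_{ji}z_{ji}.$$

The last step uses $g\rho\xi\le\theta u^*$ and (15). So we have a relaxed plan. Its cost at cell $i$ is

$$\psi_i(x_i,u_i)=\frac{\xi_i}{x_i^*}\psi_i(x_i^*,u_i^*)+\alpha_ie_i+\beta_if_i\le\psi_i(x_i^*,u_i^*)+\alpha_i(\bar e_i-ct/2)_++2b.$$

The remaining terms of (11) total at most $nb$. ∎

***Proof of Lemma 4:*** Continuity follows from Lemma 2. Let $(u,z)$ be optimal for the whole network, and let $(u',z')$ be optimal for $S_i$. We first show that $|u_i^k-\hat u_i|\le\delta/2$.

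The constraints (10) separate over cells, where the variables of a cell are its outflow and its incoming reservations. A cell $j$ within distance $p-1$ of $i$ has the same variables and constraints in both problems. In each optimal plan, move the variables of $j$ toward their values in the other plan. Both directional derivatives are nonnegative. Differentiation under $\langle\cdot\rangle$ is valid because $\nabla H$ is bounded.

Add the two derivatives. The linear costs cancel, leaving

$$2\big\langle(u_j-u_j')^2\big\rangle+\sum_{\text{links }(j,l)}\langle A_{jl}\rangle+\sum_{\text{links }(l,j)}\langle A'_{lj}\rangle\le0, \tag{16}$$

where $A,A'$ are the quantities of Lemma 1 for the indicated link.

Let $w_j=e^{-\operatorname{dist}(i,j)/m}$ for these cells, and $w_j=0$ for all others. Multiply (16) by $w_j$ and sum. A link $(j,l)$ contributes

$$w_jA+w_lA'=w_j(A+A')+(w_l-w_j)A'.$$

If both weights are positive, then $|w_l-w_j|\le(e^{1/m}-1)w_j\le2w_j/m$. The contribution is then nonnegative, by (5).

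If only one weight is positive, it equals $e^{-(p-1)/m}$. Since $|H_u|,|H_z|\le mH/\delta$, both $|A|$ and $|A'|$ are at most $(3m/\delta)\big(H(u,z)+H(u',z')\big)$. Applying (12) to both plans gives

$$2(u_i^k-\hat u_i)^2\le e^{-(p-1)/m}\,\frac{6mK}\delta\le\frac{\delta^2}2,$$

as claimed.

Since $u_i^k\le d_i(x_i)$, the law (13) satisfies $u_i^k\le\phi_i^k(x)\le u_i^k+\delta$ for every $i$. By (12), $\phi_j^k(x)\le z_{ji}^k$ on every link. Thus each cell releases at least what the whole-network plan prescribes and receives at most what that plan reserves.

Consequently (6) holds. For every value of the demand, $x^+$ lies between zero and the planned next state, so $x^+\in X$. By Assumption 2, the continuation of the plan is a plan at time $k+1$. Monotonicity of $V^{k+1}$ gives

$$V^k(x)\ge\psi^k(x,u^k)+\gamma\,\mathbb EV^{k+1}(x^+).$$

Finally, $\psi^k(x,\phi^k(x))\le\psi^k(x,u^k)+n\delta$, which proves (14). ∎

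***Proof of Theorem 1:*** Choose

$$b=\frac{\varepsilon\kappa\zeta}{16n},\qquad P=\frac{8n}{\kappa c}+J^*,\qquad r=\Big(\frac\zeta{2P}\Big)^C,$$

where $C$ is a sufficiently large absolute constant. Since $n\le P$, all smallness conditions on $r$ below hold for such a $C$. Let $T$ be the least positive integer with $\sum_{t\ge T}2n(t+1)\gamma^t\le1$. Then $\log(nLT/(br))=O(\Lambda)$, and (9) gives the radius.

The planning problems do not depend on $k$. Write

$$Y(x)=rV(x),\qquad Q(x)=P+\sum_{i\in\mathcal E_{\rm on}}\alpha_ix_i.$$

Note that $\psi(x,u)\ge Q(x)-2P$.

*Step 1: a discounted benchmark.* Let $U(x)$ be the optimal $\gamma$-discounted cost in the actual network with demand $(1+\varepsilon)\lambda$. The scaling argument in part 1 of Lemma 2 also applies to (1) and (6), so $U(x)\ge U(0)$.

For an admissible controller, let $C_j$ be the expected cost of its first $j$ steps. Its expected discounted cost from any time $k$ is at least $U(0)$. Summing over $k<N$ gives $NU(0)\le\sum_t\gamma^tC_{N+t}$. Letting $N\to\infty$ and optimizing over controllers yields $rU(0)\le J^*$.

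Take a controller within $1$ of $U(0)$, and set its outflows to zero from time $T$ on. Its masses at time $t$ are at most $2(t+1)$, so its discounted cost is at most $J^*/r+2$.

*Step 2: an upper bound on $Y$.* From $x\in X$, follow the flushing plan for $T_0=\lceil2/c\rceil$ steps. All road masses then equal $b$. Continue with Lemma 3, using $x'=0$, $\bar e_i=x_i+T_0$ on on-ramps, and the controller from Step 1.

Apart from the cost of that controller and the term $3nb$, the stage cost is at most $Q-P+nT_0\le Q-T_0/P$ up to time $T_0$. Afterwards its bound falls at rate at least $\kappa c/2\ge1/P$ until it reaches zero. It is therefore at most $(Q-t/P)_+$ at every time $t$.

Let $\sigma$ take the value $t\ge0$ with probability $r\gamma^t$, and put $J'=J^*+2r+4nb\le P$. Then

$$Y+n\delta\le J'+\mathbb E(Q-\sigma/P)_+.$$

Set $Q_0=r^{-7/8}$ and $\vartheta=2Pr^{1/8}\le1/2$. Since $\Pr(\sigma<PQ_0)\le\vartheta$,

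$$Y+n\delta\le J'+Q-(1-\vartheta)\min\{Q,Q_0\}. \tag{17}$$

*Step 3: a lower bound on $Y$.* An on-ramp loses at most one unit per step. If $Q\ge Q_0$, every plan therefore has stage cost at least $Q-2P-nt\ge Q/2$ for $t\le Q_0/(4n)$. Also $\gamma^t\ge1/2$ at these times. With $Y_0=r^{-2/3}$, it follows that

$$Y\ge\frac{r^{1/8}Q}{16n}\ge2Y_0\qquad\text{whenever }Q\ge Q_0. \tag{18}$$

*Step 4: large queues are rare.* By (14) and (17), the closed loop satisfies

$$\gamma\big(\mathbb EY(x^+)-Y(x)\big)\le r\big(Y+n\delta-\psi\big)\le r\big(3P-\tfrac12\min\{Q,Q_0\}\big). \tag{19}$$

The drift $\mathbb EY(x^+)-Y(x)$ is thus always at most $1$. If $Y\ge Y_0$, then $Q\ge Y_0-P$ by (17), and the drift is at most $-\mu$, where $\mu=r^{1/3}/4$.

Extra mass on an on-ramp can be held there forever. Hence $0\le V(x+\lambda)-V(x)\le n/r$, and, given $x$, the variable $Y(x^+)$ lies in an interval of length $n$. With $a=4\mu/n^2$, (F2) gives

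$$\mathbb Ee^{aY(x^+)}\le e^{-a\mu/2}e^{aY(x)}+e^{a(Y_0+2)}.$$

Therefore $\limsup_k\mathbb Ee^{aY(x^k)}\le4e^{a(Y_0+2)}/(a\mu)$.

Since $aY_0=r^{-1/3}/n^2\ge1$, we have $Y\le2Y_0e^{a(Y-2Y_0)}$ for $Y\ge2Y_0$. Together with (18), this yields

$$\limsup_k\mathbb E\big[Q(x^k)\,\mathbf 1_{\{Q(x^k)\ge Q_0\}}\big]\le O(n^3r^{-2})\exp\big(-r^{-1/3}/n^2\big)\le\zeta/4. \tag{20}$$

In particular, the expected total mass is bounded and $\bar J$ is finite.

*Step 5: the average cost.* Average the first inequality in (19) over time, using $Y\ge0$. This bounds $\bar J$ by the upper limit of the time average of $\mathbb E[Y+n\delta]$. By (17),

$$Y+n\delta\le J'+\vartheta Q+Q\,\mathbf 1_{\{Q\ge Q_0\}}.$$

Using $Q\le\psi+2P$ and (20), we obtain $\bar J\le J'+\vartheta(\bar J+2P)+\zeta/4$. Since $4nb\le\zeta/4$,

$$\bar J\le J^*+\zeta/2+2r+O(\vartheta P)\le J^*+\zeta.\qquad∎$$

***Proof of Corollary 1:*** A convex combination of admissible trajectories is admissible for the combined demand. Hence $t\mapsto\bar J^*(t\lambda)$ is convex, and $\bar J^*((1+\varepsilon)\lambda)\le(1+\varepsilon\Gamma/\varepsilon_0)\bar J^*(\lambda)$. Apply Theorem 1. ∎

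***Proof of Theorem 2:*** Take $r=1/(2N)$, $T=N$ and $b=\varepsilon\kappa\zeta/(16nN)$. Plan with the costs $\psi^t/(2\gamma^t)$ for $t\le N$, with zero costs afterwards, and with zero demand from time $N$ on. Assumption 3 is preserved because $\gamma^N\ge1/2$.

Summing (14) with weights $\gamma^k$ gives $J_N/2\le V^0(x^0)+n\delta/r$. Lemmas 2 and 3, with $x'=x^0$ and $\bar e=0$, give

$$V^0(x^0)\le\tfrac12J_N^*\big((1+\varepsilon)x^0,(1+\varepsilon)\lambda\big)+3nb/r.$$

The total error in $J_N$ is at most $8nb/r\le\zeta$. The radius follows from (9). ∎

***Proof of Theorem 3:*** *The instance.* Let $\ell=L-2$, and let $h$ be the largest even integer not exceeding $1/(104\varepsilon)$. Then $h\ge4$ and $h-1>1/(300\varepsilon)$.

Take on-ramps $1,\dots,2h$ and off-ramps $0,\dots,2h$. On-ramp $j$ splits its outflow equally between two chains of $\ell$ cells, which lead to off-ramps $j-1$ and $j$. Use $d_i(x)=\min\{x,1\}$, $B_i=1$ and $s_i(x)=\min\{1-x,1/2\}$. The cost is $(x_i-u_i)/2$ on on-ramps and $x_i-u_i$ elsewhere.

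At each step, with probability $\varepsilon/2$, one unit arrives at each of the ramps $1,\dots,2h-1$ (batch I). With probability $\varepsilon/2$, one unit arrives at each of the ramps $2,\dots,2h$ (batch II). Otherwise nothing arrives.

*Cost of a $p$-limited controller.* With $j$ indexing on-ramps, define

$$D^k=\sum_{j}(x_j^k-u_j^k)+\sum_{j<2h}(u_j^k+u_{j+1}^k-1)_+. \tag{21}$$

Consider a chain fed by ramp $j$. Its outflow at time $k+\ell$ is at least $u_j^k/2$ minus the sum, over $s=1,\dots,\ell$, of the held mass $x-u$ in its $s$-th cell at time $k+s$. An off-ramp accepts at most $1/2$ per step. The two chains leading to off-ramp $j$ therefore incur cost at least $(u_j^k+u_{j+1}^k-1)_+/2$. Each held mass is counted for only one $k$, so $2\bar J$ is at least the long-run average of $\mathbb ED^k$.

Suppose that batch I has just arrived. In (21), keep the first sum over the loaded ramps, and keep the $h$ pairs

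$$(1,2),\dots,(h-1,h),\ (h,h+1),\dots,(2h-2,2h-1).$$

They cover ramp $h$ twice and every other loaded ramp once. After batch II, keep the $h-1$ pairs

$$(2,3),\dots,(h-2,h-1),\ (h+1,h+2),\dots,(2h-1,2h),$$

which cover every loaded ramp except $h$. This gives

$$D^k\ge h-1+u_h^k\ \text{ after batch I},\qquad D^k\ge h-u_h^k\ \text{ after batch II}. \tag{22}$$

The batches differ only at ramps $1$ and $2h$. Their distance from ramp $h$ is at least $2(h-1)(\ell+1)\ge(h-1)L>p$. Given the earlier history, $u_h^k$ is thus the same in both cases. Hence $2\bar J\ge\varepsilon(h-1/2)$.

*The centralized benchmark.* Under demand $(1+\varepsilon)\lambda$, serve the batches in order of arrival, using three steps for each. First release one unit from alternate loaded ramps, including both ends of the batch. Then release one unit from the other $h-1$ ramps. Finally release the remaining $\varepsilon$ from all of them. No mass is held on a road cell.

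Twice the cost of serving a batch is $h-1+2\varepsilon(2h-1)$. The batches form a queue with Bernoulli arrivals and service time three, whose mean wait is $3\varepsilon/(1-3\varepsilon)\le6\varepsilon$. A batch has mass at most $3h$. Therefore

$$2\bar J^*\big((1+\varepsilon)\lambda\big)\le\varepsilon(h-1+22\varepsilon h)\le\varepsilon(h-3/4),$$

which gives the gap $\varepsilon/8$.

*Total travel time.* Take $\ell=0$, so that the ramps feed the off-ramps directly. Then (6) makes the second sum in (21) vanish. For a controller with finite average cost, the identity in Remark 1 shows that travel time equals unweighted delay plus twice the arrival rate. The extra demand raises the latter term by at most $4\varepsilon^2h$. The same estimates give a gap of at least $\varepsilon(1/2-26\varepsilon h)\ge\varepsilon/4$. ∎

***Verification of Example 1:*** Neighboring ramps are four hops apart. If $8j+4\le p\le8j+7$, a ramp sees $2h-1$ loaded ramps, where $h=2j+2$, and it is the $h$-th of them. Serving odd and then even ramps gives the local cost $(h-1)/2$. While at least two steps remain, the first inequality in (22) shows that any local solution costs at least $(h-1+u_h)/2$. Every local optimum therefore has $u_h=0$. This holds at every ramp, so the state does not change and the argument repeats. ∎
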